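# Towards Understanding Semidefinite Relaxations: A Low-Degree Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardness for low-degree polynomials is widely taken as evidence that a learning problem is hard for semidefinite programs (SDPs). This paper explains *why* and *when* that inference is valid. Let the null distribution be Gaussian or a finite product measure. We prove that, up to arbitrarily small noise, the value of any SDP of size $M$ with a low-degree objective favours a planted distribution over the null no more than polynomials of degree $O(\log^6 M)$ do. In particular, bounded independence fools small linear and semidefinite programs, and the pseudo-calibration conjecture holds in a noise-tolerant form with a polynomial loss in the degree. The proof applies normalization, absolute value and linear filtering to SDP solutions and tracks their entropy. We deduce unconditional lower bounds against all SDP relaxations for random tensors, for colouring sparse random graphs, and for certifying adversarial robustness with a model of any architecture.

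## 1. Introduction

Many learning problems ask us to find a hidden structure in data, or to certify that there is none. Semidefinite programming, which includes the sum-of-squares hierarchy, gives the best known guarantees for many of them.

Proving that an SDP fails on random data is difficult, because one must construct a positive semidefinite (PSD) matrix that imitates a solution where none exists. Proving that low-degree polynomials fail is often a short calculation. It has become common to do the second and conjecture the first.

### 1.1 Pseudo-calibration and Related Work

Barak et al. (2019) introduced *pseudo-calibration*, which builds a candidate SDP solution from the low-degree Fourier coefficients of a planted distribution. Hopkins et al. (2017) showed that, under a robustness assumption, a successful sum-of-squares test yields a spectral test based on a low-degree matrix polynomial. They conjectured that scalar polynomials suffice. The related *pseudo-calibration conjecture* predicts that the candidate is PSD whenever low-degree polynomials fail (Raghavendra et al., 2018).

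Positivity has been proved one problem at a time, by long analyses of graph matrices (for instance, Potechin and Rajendran, 2020; Kothari et al., 2024). Hsieh et al. (2026) derived general consequences of low-degree hardness for certain symmetric statistics. No such implication holds for all algorithms, because decoders of error-correcting codes are counterexamples (Holmgren and Wein, 2021; Buhai et al., 2025).

Less is known about SDPs outside the hierarchy. Lee et al. (2015) proved worst-case size lower bounds. Their use of quantum entropy to approximate a PSD-valued function by a low-degree square is the closest precedent for our method. Their approximation holds against a prescribed test, whereas ours holds in norm. Brown-Cohen and Raghavendra (2020) proved average-case bounds for linear programs on random constraint satisfaction problems.

### 1.2 Problem Statement

Our question is the following: *if low-degree polynomials cannot tell two distributions apart, can a small semidefinite program do so?* As far as we know, it was open even for distributions with identical low-degree moments.

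Our approach has a parallel in Zennaro and Chen (2016), who studied what survives the steps of sparse filtering. They showed that normalization removes only scale and that the absolute value removes only signs, and they read the outcome as a balance between entropy and preserved structure.

An SDP solution $G^{\top}G$ has the same two redundancies. Its scale is arbitrary, and its factor $G$ is defined only up to a rotation, which is the matrix analogue of a sign. This leads to a second question: *once these are removed, does positivity survive a low-pass filter?*

### 1.3 Contributions

- After a little noise, every bounded PSD-valued function is close to a PSD-valued polynomial of polylogarithmic degree, whatever the number of variables (Theorem 1).
- Low-degree hardness alone makes a smoothly truncated pseudo-calibration PSD, up to negligible error (Theorem 2). No symmetry is assumed.
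- The value of every small SDP obeys the separation bound that holds for low-degree polynomials (Theorem 3).
- We obtain size lower bounds of the form $\exp(n^{\Omega(1)})$ for three certification problems (Section 4).

### 1.4 Organization

Section 2 gives the definitions and Section 3 the general results. Section 4 applies them, Section 5 discusses their limits, and Section 6 concludes. Table 1 lists the notation.

| Symbol | Meaning |
|---|---|
| $Q$, $P$ | Null and planted distributions |
| $N$, $M$, $D$ | Number of coordinates, matrix size, degree |
| $\lvert X\rvert_F$ | Frobenius norm |
| $X_-\succeq0$ | Negative part of a symmetric matrix |
| $\lVert g\rVert_p$ | $L^p(Q)$ norm of $\lvert g\rvert_F$ |
| $C$, $c$ | Positive absolute constants |

*Table 1: Notation.*

## 2. Foundations

### 2.1 Null Distributions and Noise

We allow two kinds of null distribution.

- $Q$ is a product measure of full support on a finite product set. The space $H_j$ is the $j$-th Efron–Stein level. The operator $T_t$ averages over resampling each coordinate with probability $1-e^{-t}$.
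- $Q$ is the standard Gaussian measure. The space $H_j$ is spanned by the Hermite polynomials of degree $j$, and $T_t$ is the Ornstein–Uhlenbeck operator.

In both cases $T_t$ is a symmetric Markov semigroup that acts on $H_j$ as $e^{-jt}$. A *polynomial of degree at most $D$* is an element of $H_0+\dots+H_D$. The degree of a product is at most the sum of the degrees.

Operators act on matrix-valued functions entry by entry. For $p\ge2$ and an $M\times M$ function $g$, the triangle inequality in $L^{p/2}$ gives
$$\|g\|_p\le M\max_{i,j}\|g_{ij}\|_p. \tag{1}$$

### 2.2 Low-Degree Advantage

Let $P$ be any distribution on the same space, with finite moments. Define
$$\mathrm{Adv}_D=\sup\{\mathbb E_Pg-\mathbb E_Qg:\ \deg g\le D,\ \mathrm{Var}_Q\,g\le1\}.$$
Thus $1+\mathrm{Adv}_D^2$ is the squared norm of the low-degree likelihood ratio. In the finite case, $\mathrm{Adv}_D=0$ means $D$-wise independence.

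Suppose that $\mathrm{Adv}_{4D}\le a$, and let $e$ be a matrix polynomial of degree at most $2D$. Applying the definition to $|e|_F^2$ gives
$$\mathbb E_P|e|_F^2\le(1+a)\|e\|_4^2. \tag{2}$$

### 2.3 Semidefinite Programs

An *SDP of size $M$* has a feasible set and an objective. The feasible set $\mathcal S$ is a nonempty intersection of the $M\times M$ PSD cone with an affine subspace. The objective $F(x)$ is a symmetric matrix whose entries are polynomials in the data $x$. The *value* and the *noise-tolerant value* are
$$f(x)=\sup_{X\in\mathcal S}\langle F(x),X\rangle,\qquad f_t(x)=\sup_{X\in\mathcal S}\langle T_tF(x),X\rangle .$$
So $f_t(x)$ is the best average score of a single solution on noisy copies of $x$. If $F$ is linear and $Q$ is centred, then $f_t=e^{-t}f$.

We measure errors against the scale
$$\Gamma=\max\{\|\bar f\|_{L^8(Q)},\|\bar f\|_{L^2(P)}\},\qquad \bar f(x)=\sup_{X\in\mathcal S}|\langle F(x),X\rangle|,$$
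which we assume finite.

A *shadow of size $M$* is a linear image of such a set $\mathcal S$. Linear programs are the diagonal case. The degree-$r$ sum-of-squares relaxation of a system with $n$ variables and polynomially many constraints has size $n^{O(r)}$.

### 2.4 Filtering Matrix-Valued Functions

Let $q$ be a PSD-valued function, and write $T=T_\tau$ for a small $\tau>0$. Our analysis uses three steps.

- **A1. Normalization.** Change the basis once, for all samples, so that $0\preceq q\preceq I$. We then call $q$ *normalized*.
- **A2. Absolute value.** Set $s=\sqrt q$. This is the matrix absolute value of every factor $G$ with $G^\top G=q$.
- **A3. Linear filtering.** Output $(Ts)^2$ and keep the residual $R(q)=Tq-(Ts)^2$.

If $y$ is a noisy copy of $x$, then $R(q)(x)=\mathbb E_y\,(s(y)-Ts(x))^2$. Hence $0\preceq R(q)\preceq Tq\preceq I$. The residual is again normalized, so A2 and A3 can be repeated. The resulting cascade resembles the scattering transform of Mallat (2012).

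## 3. Theoretical Analysis of Semidefinite Programs

We establish the following thesis:

> *Slightly noisy solutions of a small SDP are close to positive low-degree polynomials. They can therefore be moved between distributions that such polynomials do not distinguish.*

Section 3.1 shows that noise is necessary. Section 3.2 constructs the polynomials. Sections 3.3 and 3.4 show that positivity and objective value survive the move.

### 3.1 Non-preservation of Value without Noise

**Proposition 1.** *Let $Q$ be uniform on $\{\pm1\}^N$. There are a distribution $P$ with $\mathrm{Adv}_{N-1}=0$ and a linear program of size $O(N^2)$ such that $\Gamma=N$ and $\mathbb E_Pf=\mathbb E_Qf+1$.*

**Proof.** Let $P$ be uniform on the vectors of even parity, and maximize $\langle x,v\rangle$ over their convex hull. This polytope has a linear formulation of size $O(N^2)$ (Yannakakis, 1991). The value is $N$ on even vectors and $N-2$ on odd ones. ∎

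### 3.2 Approximation by Positive Polynomials

**Theorem 1.** *Let $0<t\le1$, $0<\gamma\le\frac12$ and*
$$D\ge C\,t^{-5/2}\log^6\frac{M}{\gamma t}. \tag{3}$$
*For every normalized $M\times M$ function $q$ there is a matrix polynomial $u$ of degree at most $2D$, PSD at every point, such that $\|T_tq-u\|_4\le\gamma$.*

The proof needs two lemmas, which are proved in Appendices A.1 and A.2. Define the *mass* and the *entropy* of a normalized function by
$$m(q)=\mathbb E_Q\operatorname{tr}q,\qquad H(q)=-\mathbb E_Q\operatorname{tr}(q\log q).$$
The first lemma bounds the residual by the entropy that the filter creates. Its scalar form is classical (Latała and Oleszkiewicz, 2000).

**Lemma 1.** *Every normalized $q$ satisfies*
$$0\le H(q)\le m(q)\log\frac M{m(q)},\qquad m(R(q))\le H(Tq)-H(q).$$

The second lemma replaces the noise operator by a filter of bounded degree. It is a dual form of the heat-smoothing estimates of Mendel and Naor (2014) and Eskenazis and Ivanisvili (2020).

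**Lemma 2.** *For $0<\tau\le1$ and $D\ge1$ there is an operator $B_\tau$ that acts on each $H_j$ as a scalar $b_j\in[0,1]$, with $b_0=1$ and $b_j=0$ for $j>D$. For $p\in\{2,4,8\}$ and $\theta=c\tau^{5/2}$, it satisfies*
$$\|T_\tau-B_\tau\|_{L^p(Q)\to L^p(Q)}\le\theta^{-1}e^{-\theta D}$$
*on scalar functions.*

**Proof of Theorem 1.** Set
$$\mu=\frac{\gamma^4}{16M},\qquad \ell=\Big\lceil2\log\frac M\mu\Big\rceil,\qquad\tau=\frac t{\ell^2},\qquad T=T_\tau .$$

*(One round.)* Let $g$ be normalized, with mass $m>\mu$. The operator $T$ preserves mass, so Lemma 1 gives
$$\sum_{i=0}^{\ell-1}m\big(R(T^ig)\big)\le H(T^\ell g)-H(g)\le m\log\frac Mm\le\frac{m\ell}2 .$$
Hence some $i<\ell$ has $m(R(T^ig))\le m/2$. With $s=\sqrt{T^ig}$, the definition of $R$ gives
$$T^\ell g=T^{\ell-1-i}\big[(Ts)^2\big]+g',\qquad g'=T^{\ell-1-i}R(T^ig).$$
The function $g'$ is normalized and has mass at most $m/2$.

*(All rounds.)* Start from $q$, whose mass is at most $M$. Repeat the round on the remainder until its mass is at most $\mu$. This takes $J\le\ell$ rounds. Applying $T$ a further $\ell^2-J\ell$ times gives
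$$T_tq=\sum_{j=1}^JT^{n_j}\big[(Ts_j)^2\big]+g_*,$$
where the $n_j$ are nonnegative integers, the $s_j$ and $g_*$ are normalized, and $m(g_*)\le\mu$. Since $|g_*|_F^2\le\operatorname{tr}g_*\le M$, we have $\|g_*\|_4\le(M\mu)^{1/4}=\gamma/2$.

*(Truncation.)* Define
$$u=\sum_{j=1}^JT^{n_j}\big[(B_\tau s_j)^2\big].$$
Each $B_\tau s_j$ is a symmetric matrix polynomial of degree at most $D$. The operator $T$ preserves pointwise positivity and does not raise degrees. So $u$ is PSD everywhere and has degree at most $2D$.

Let $\beta=\theta^{-1}e^{-\theta D}$ be the error in Lemma 2, and put $L=\log(M/(\gamma t))$. Then $\ell=O(L)$ and $\theta\ge c\,t^{5/2}L^{-5}$, so $\log(6\ell M/(\gamma\theta))=O(L)$. With a large enough constant, (3) therefore gives
$$\beta\le\frac{\gamma}{6\ell M}. \tag{4}$$

Put $e_j=(B_\tau-T)s_j$. The entries of $s_j$ lie in $[-1,1]$, so (1) gives $\|e_j\|_8\le M\beta\le1$. Since $0\preceq Ts_j\preceq I$,
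$$\big\|(B_\tau s_j)^2-(Ts_j)^2\big\|_4\le2\|e_j\|_4+\|e_j\|_8^2\le3M\beta .$$
Finally, $T$ contracts $\|\cdot\|_4$ by Jensen's inequality. Thus $\|T_tq-u\|_4\le3\ell M\beta+\gamma/2\le\gamma$. ∎

### 3.3 Preservation of Positivity

From now on let $B=B_t$. The bound of Lemma 2 decreases with $\tau$, so under (3) the estimate (4) gives
$$\|T_t-B\|_{L^p\to L^p}\le\gamma/M\qquad(p=2,4,8). \tag{5}$$
Choose orthonormal bases $(h_\alpha)$ of the spaces $H_j$. Then $B$ has the kernel $B(x,y)=\sum_\alpha b_{\deg h_\alpha}h_\alpha(x)h_\alpha(y)$.

Suppose that $x\sim P$ is drawn together with a matrix $X$, such as the moment matrix of a planted solution. Its *pseudo-calibration* is
$$Z(y)=\mathbb E\,[B(x,y)X]=\sum_\alpha b_{\deg h_\alpha}\,\mathbb E[h_\alpha(x)X]\,h_\alpha(y).$$
With $b_j=e^{-jt}$ for $j\le D$, this would be exactly the construction of Barak et al. for the noisy planted distribution. By (5), our weights differ from those by at most $\gamma/M$. For every square-integrable matrix function $g$,
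$$\mathbb E_Q\langle Z,g\rangle=\mathbb E\langle X,Bg(x)\rangle. \tag{6}$$

**Theorem 2.** *Assume (3) and $\mathrm{Adv}_{4D}\le a$.*

*(i) Every normalized $q$ satisfies $\mathbb E_P|(Bq)_-|_F^2\le4(1+a)\gamma^2$.*

*(ii) If $0\preceq X\preceq I$ almost surely, then $\mathbb E_Q\operatorname{tr}Z_-\le2\gamma\sqrt{M(1+a)}$.*

**Proof.** (i) Take $u$ from Theorem 1. By (1) and (5), $\|Bq-T_tq\|_4\le\gamma$, so $\|Bq-u\|_4\le2\gamma$. The number $|(Bq)_-|_F$ is the distance from $Bq$ to the PSD cone. It is therefore at most $|Bq-u|_F$ at every point, including points that are atypical for $Q$. Now apply (2) to the polynomial $Bq-u$.

(ii) Let $q(y)$ be the orthogonal projector onto the negative eigenspace of $Z(y)$. This function is normalized. By (6),
$$\mathbb E_Q\operatorname{tr}Z_-=-\mathbb E\langle X,Bq(x)\rangle\le\mathbb E\langle X,(Bq(x))_-\rangle\le\sqrt M\;\mathbb E_P|(Bq)_-|_F .$$
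Part (i) completes the proof. ∎

### 3.4 Preservation of Value

**Theorem 3.** *Let $0<t\le1$ and $0<\delta\le\frac12$. Suppose that $\mathrm{Adv}_{4D}\le a$, where*
$$D\ge C\,t^{-5/2}\log^6\frac{M(1+a)}{\delta t}.$$
*Then every SDP of size $M$ with $\deg F\le D$ satisfies*
$$\mathbb E_Pf_t\le\mathbb E_Qf+a\sqrt{\mathrm{Var}_Qf}+\delta\Gamma. \tag{7}$$
*If $a=0$, it also satisfies*
$$\mathbb E_Qf_t\le\mathbb E_Pf+\delta\Gamma. \tag{8}$$

Apart from $t$ and $\delta$, inequality (7) is the one that defines the low-degree advantage. Nothing is assumed about the conditioning of $\mathcal S$.

**Proof.** Append to every feasible matrix a $1\times1$ block equal to $1$. We keep the name $M$ for the new size. Put
$$\gamma=\frac{\delta^2}{25M^6(1+a)},$$
so that (3) holds.

Apply monotone convergence along a countable dense subset of $\mathcal S$. It then suffices to prove both inequalities with the supremum in $f_t$ restricted to a finite set $\mathcal S_0\subset\mathcal S$. Let $X(x)\in\mathcal S_0$ attain this restricted supremum.

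*(Normalization.)* Choose a basis $X_1,\dots,X_r\in\mathcal S_0$ of $\operatorname{span}\mathcal S_0$ that has maximal volume, so $r\le M^2$. By Cramer's rule, every $X\in\mathcal S_0$ has coefficients in $[-1,1]$ in this basis. This is the barycentric spanner of Awerbuch and Kleinberg (2008).

Put $X_0=\frac1r\sum_iX_i\in\mathcal S$. Then $X\preceq rX_0$ for every $X\in\mathcal S_0$. For $Y\in\operatorname{span}\mathcal S_0$ write
$$\tilde Y=(rX_0)^{-1/2}\,Y\,(rX_0)^{-1/2},$$
using the pseudo-inverse. The range of $Y$ lies in that of $X_0$. The function $\tilde X(x)$ is normalized, which carries out step A1.

The same basis controls the objective:
$$|\langle(B-T_t)F(x),X(x)\rangle|\le\sum_{i=1}^r\big|(B-T_t)\langle F,X_i\rangle(x)\big| .$$
Each function $(B-T_t)\langle F,X_i\rangle$ has degree at most $D$. By (5), its $L^4(Q)$ norm is at most $\gamma\Gamma$. So by (2), under either $P$ or $Q$,
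$$\mathbb E\,|\langle(B-T_t)F(x),X(x)\rangle|\le M^2\gamma\sqrt{1+a}\;\Gamma. \tag{9}$$

*(Restoring feasibility.)* Let $Y$ be a linear combination of elements of $\mathcal S_0$ whose coefficients sum to $w$. Let $\zeta$ be the operator norm of $\tilde Y_-$. Then $Y+r\zeta X_0\succeq0$. The appended entry of this matrix is $w+r\zeta$, which is therefore nonnegative.

For every $\varepsilon>0$, the matrix
$$\frac{Y+(r\zeta+\varepsilon)X_0}{w+r\zeta+\varepsilon}$$
is PSD and is an affine combination of feasible points. Hence it lies in $\mathcal S$. Letting $\varepsilon\to0$, we obtain, wherever $\bar f(y)$ is finite,
$$\langle F(y),Y\rangle\le wf(y)+2M^2\zeta\,\bar f(y). \tag{10}$$

*(From $P$ to $Q$.)* Let $Z$ be the pseudo-calibration of $X(x)$. Apply (10) to $Y=Z(y)$, for which $w(y)=\mathbb E_PB(x,y)$, and average over $y\sim Q$. We bound the three resulting terms.

First, (6) and (9) give
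$$\mathbb E_Q\langle F,Z\rangle\ge\mathbb E_Pf_t-M^2\gamma\sqrt{1+a}\;\Gamma .$$

Second, $Bf$ has degree at most $D$. Under $Q$ it has the same mean as $f$ and no larger variance. Hence
$$\mathbb E_Q[wf]=\mathbb E_P[Bf]\le\mathbb E_Qf+a\sqrt{\mathrm{Var}_Qf}.$$

Third, $\tilde Z$ is the pseudo-calibration of $\tilde X$, so Theorem 2(ii) gives $\|\zeta\|_1\le2\gamma\sqrt{M(1+a)}$. For any matrix function $g\in L^4(Q)$, equations (6), (2), (1) and (5) give
$$\mathbb E_Q\langle\tilde Z,g\rangle\le\sqrt{M(1+a)}\,\|Bg\|_4\le2M^{3/2}\sqrt{1+a}\,\|g\|_4 .$$
By duality, $\|\zeta\|_{4/3}\le\|\tilde Z\|_{4/3}\le2M^{3/2}\sqrt{1+a}$. Hölder's inequality now yields
$$\mathbb E_Q[\zeta\bar f]\le\|\zeta\|_{8/7}\,\Gamma\le\|\zeta\|_1^{1/2}\|\zeta\|_{4/3}^{1/2}\,\Gamma\le2M\sqrt{\gamma(1+a)}\;\Gamma .$$
The errors add up to at most $5M^3\sqrt{\gamma(1+a)}\,\Gamma=\delta\Gamma$. This proves (7).

*(From $Q$ to $P$.)* Let $a=0$. Apply (10) at the point $x$ to $Y=(BX)(x)$, and average over $x\sim P$. Here $w=1$, because $B$ preserves constants.

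Theorem 2(i) and the Cauchy–Schwarz inequality give $\mathbb E_P[\zeta\bar f]\le2\gamma\Gamma$. The polynomial $\langle F,BX\rangle$ has degree at most $2D$, and $B$ is self-adjoint. Using (9),
$$\mathbb E_P\langle F,BX\rangle=\mathbb E_Q\langle F,BX\rangle=\mathbb E_Q\langle BF,X\rangle\ge\mathbb E_Qf_t-M^2\gamma\Gamma .$$
The errors add up to at most $5M^2\gamma\Gamma\le\delta\Gamma$. This proves (8). ∎

## 4. Validation on Three Problems

We now apply Theorem 3 to Gaussian data, to sparse data and to a classification task. In each case the only input needed about hardness is a bound on the advantage.

### 4.1 Random Tensors

For a standard Gaussian tensor $x\in\mathbb R^{n\times n\times n}$, the maximum of $\langle x,v^{\otimes3}\rangle$ over unit vectors $v$ is of order $\sqrt n$. Low-degree sum-of-squares relaxations certify only about $n^{3/4}$ (Hopkins et al., 2017). The same barrier holds for every SDP.

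**Corollary 1.** *Let $n\ge2$, and let $K$ be a shadow of size $M$ that contains $v^{\otimes3}$ for every unit vector $v$. Then*
$$\mathbb E_Q\sup_{z\in K}\langle x,z\rangle\ge\frac{c\,n^{3/4}}{\log^{3/2}(Mn)} .$$

**Proof.** Let $f$ be the supremum and let $\kappa=\sup_{z\in K}\|z\|$. Since $0\in K$, we have $\mathbb E_Qf\ge\kappa/\sqrt{2\pi}$, so we may assume $\kappa<\infty$. The Gaussian Poincaré inequality gives $\mathrm{Var}_Qf\le\kappa^2$.

Let $P$ add $\lambda v^{\otimes3}$ to the Gaussian tensor, with $v$ uniform in $\{\pm n^{-1/2}\}^n$. Let $v'$ be an independent copy of $v$. The formula for additive Gaussian models (Kunisky et al., 2019) and Khintchine's inequality give
$$\mathrm{Adv}_{4D}^2=\sum_{j=1}^{4D}\frac{\lambda^{2j}\,\mathbb E\langle v,v'\rangle^{3j}}{j!}\le\sum_{j=1}^{4D}\Big(\frac{3^{3/2}e\,\lambda^2\sqrt j}{n^{3/2}}\Big)^j .$$
This is at most $1$ for $\lambda=c\,n^{3/4}D^{-1/4}$.

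Take $t=1$, $\delta=n^{-3/2}$ and $D=\lceil C\log^6(Mn)\rceil$. Since $\bar f(x)\le\kappa\|x\|$, we have $\Gamma\le C\kappa n^{3/2}$. The planted solution gives $\mathbb E_Pf_1\ge\lambda/e$. So (7) yields $\lambda/e\le\mathbb E_Qf+O(\kappa)=O(\mathbb E_Qf)$. ∎

### 4.2 Sparse Random Graphs

Fix $k$ and $d$. If $d>2k\log k$, a union bound shows that, with high probability, every $k$-colouring of $G(n,d/n)$ has $\Omega(n)$ monochromatic edges. Small SDPs cannot certify this anywhere below the Kesten–Stigum threshold.

**Corollary 2.** *Fix $k\ge3$ and $0<d<(k-1)^2$. Let $K\subset[0,1]^{\binom n2}$ be a shadow of size $M\le\exp(n^{1/6}/\log n)$. Suppose that $K$ contains the vector $(\mathbf 1[\sigma_i=\sigma_j])_{i<j}$ for every $k$-colouring $\sigma$. Then*
$$\mathbb E_{G\sim G(n,d/n)}\ \inf_{z\in K}\sum_{ij\in G}z_{ij}=O(n/\log n).$$

**Proof.** Let $P$ draw a uniform colouring and join each pair of differently coloured vertices with probability $\frac{dk}{(k-1)n}$. For $d<(k-1)^2$, Bandeira et al. (2021) prove that $\mathrm{Adv}_D=O(1)$ whenever $D=o(n/\log n)$.

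Let $f$ be minus the infimum. Changing one edge changes $f$ by at most $1$, so the Efron–Stein inequality gives $\mathrm{Var}_Qf\le dn/2$. The planted colouring has no monochromatic edges, and the noise adds at most $tdn/2$ in expectation. Hence $f_t\ge-tdn/2$ under $P$.

Apply (7) with $t=1/\log n$, $\delta=n^{-2}$, $D=\lfloor n/\log^2n\rfloor$ and $\Gamma\le n^2$. ∎

### 4.3 Certified Robustness

SDPs are used to certify that a classifier is constant near an input (Raghunathan et al., 2018; Fazlyab et al., 2019). When certification fails, one may try a stronger relaxation or a model designed to be certifiable. Such models can approximate every 1-Lipschitz map if their size is unrestricted (Goujon, 2026; Murari et al., 2026). We show that neither remedy works in general at polynomial size.

Let $g:\mathbb R^N\to\{\pm1\}$ be any classifier. A *verifier of size $M$* consists of two shadows $K_+,K_-\subset\mathbb R^{N+1}$ of size $M$. The set $K_s$ must contain $(y,\|y\|^2)$ whenever $g(y)\ne s$. The verifier *certifies radius $R$* at an example $(x,s)$ if
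$$\inf_{(y,\omega)\in K_s}\big(\|x\|^2-2\langle x,y\rangle+\omega\big)\ge R^2 .$$

This describes any SDP relaxation of the search for the nearest adversarial example whose constraints do not depend on $x$. It includes every level of the sum-of-squares hierarchy for models built from ReLUs, absolute values, sorting, products or normalization layers.

**Theorem 4.** *For infinitely many $N$ there is a distribution on $\{\pm1\}^N\times\{\pm1\}$, with balanced labels, that has the following properties.*

*(i) A ReLU network of polynomial size correctly classifies every point within distance $\sqrt N/32$ of every example.*

*(ii) For every classifier, every verifier of size $M$ and every $R>0$, the probability of certifying radius $R$ is at most*
$$\frac12+\frac{C\,N^{3/5}\log^{12/5}(MN)}{R^2}.$$

A constant classifier already achieves $\frac12$. Reaching $0.51$ at the radius in (i) requires $M\ge\exp(\Omega(N^{1/6}))$.

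**Proof Sketch.** The two classes are cosets of a decodable code with large dual distance. The decoder gives (i). For (ii), one of the sets $K_s$ contains half of the cube, so a uniformly random point is close to it. Inequality (8) transfers this closeness to the class $s$. Appendix A.3 gives the full proof. ∎

## 5. Discussion

The analysis explains *why* pseudo-calibration works. By the duality (6), a negative eigenvector of the candidate matrix acts as a PSD-valued test under the null distribution. Such a test has entropy of order $\log M$ per unit of mass, down to negligible masses. Repeated absolute values and filters therefore turn it into a positive low-degree polynomial, and that polynomial is also positive on planted data.

The analysis also shows *when* the conclusion applies, and it falls short of the strongest conjectures in three ways.

- **Degree.** The conjectured degree is of order $\log M$, and we need $\log^6M$. Our theorems cover problems that are hard up to degree $n^{\Omega(1)}$. They do not cover planted clique, and they do not give sharp subexponential exponents.
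- **Noise.** Some noise is required, and the truncation is smooth. Proposition 1 shows that Theorem 3 fails without noise.
- **Constraints.** In Theorem 3 the data enter only through the objective. Constraints that depend on the data must be written as penalties. In particular, Theorem 4 does not cover verifiers that branch or add input-dependent bounds.

## 6. Concluding Remarks

For a Gaussian or finite product null, a bound on the low-degree advantage implies a lower bound against every noise-tolerant SDP of the form considered here. Neither symmetry nor a problem-specific spectral analysis is needed.

The main remaining question is whether Theorem 1 holds with degree $O(\log(M/\gamma))$ for fixed noise. The rest of the argument would then give the conjectured logarithmic relation.

## Appendix A. Proofs

### A.1 Lemma 1

The eigenvalues of $q$ lie in $[0,1]$, so $H(q)\ge0$. Their average over the point and the index is $m(q)/M$. Jensen's inequality for $-\lambda\log\lambda$ gives the upper bound on $H(q)$.

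For $\lambda\ge0$ and $\nu>0$, the inequality $-\log z\ge1-z$ at $z=\sqrt{\nu/\lambda}$ gives
$$\lambda\log\frac\lambda\nu-\lambda+\nu\ge(\sqrt\lambda-\sqrt\nu)^2,$$
where the case $\lambda=0$ is immediate.

Let $Y$ be a bounded random PSD matrix with mean $\bar Y$. Almost surely $Y$ vanishes on $\ker\bar Y$, so we may assume that $\bar Y$ is invertible. Let $(\lambda_i,u_i)$ and $(\nu_j,v_j)$ be the eigenpairs of $Y$ and $\bar Y$. Sum the scalar inequality with weights $\langle u_i,v_j\rangle^2$, as in the proof of Klein's inequality. This gives
$$\operatorname{tr}\big(Y\log Y-Y\log\bar Y-Y+\bar Y\big)\ge\big|\sqrt Y-\sqrt{\bar Y}\big|_F^2 .$$
Take expectations, and recall that the mean minimizes the expected squared distance:
$$\mathbb E\operatorname{tr}(Y\log Y)-\operatorname{tr}(\bar Y\log\bar Y)\ge\mathbb E\big|\sqrt Y-\mathbb E\sqrt Y\big|_F^2 .$$

Now let $Y=q(y)$, where $y$ is a noisy copy of $x$. Then $\bar Y=Tq(x)$, and the right side equals $\operatorname{tr}R(q)(x)$. Averaging over $x\sim Q$ turns the left side into $H(Tq)-H(q)$. ∎

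### A.2 Lemma 2

We use the theorem of Liskevich and Perelmuter (1995): for $1<p<\infty$, a symmetric Markov semigroup extends to contractions of complex $L^p$ at all complex times $\sigma$ with $|\arg\sigma|<\arccos|1-2/p|$. For $p\in\{2,4,8\}$ this angle is at least $\varphi=\arccos\frac34$, and $\varphi>\pi/5$.

Let $\Pi_j$ be the projection onto $H_j$, and put $S_z=\sum_jz^j\Pi_j$. Then $S_z$ is a contraction of these three spaces for every $z$ in
$$\Omega=\{0\}\cup\{e^{-\sigma}:|\arg\sigma|<\varphi\}.$$
This set contains the disc $|z|<e^{-\pi/\tan\varphi}$.

Let $\psi(w)=1-(1-w)^{2/5}$. We have $\psi(0)=0$, and the other Taylor coefficients are positive and sum to $1$. Hence $|\psi|<1$ on the closed unit disc, except at $w=1$.

As $w\to1$ inside the disc,
$$-\log\psi(w)=(1-w)^{2/5}(1+o(1)),$$
whose argument is at most $\pi/5+o(1)$ in absolute value. So on a neighbourhood of $1$ in the open disc, every positive integer power of $\psi$ lies in $\Omega$. Outside that neighbourhood, $|\psi|$ is bounded away from $1$. Therefore some absolute integer $h$ makes $\psi^h$ map the whole open disc into $\Omega$.

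Expand $S_{\psi(w)^h}=\sum_{n\ge0}A_nw^n$ as operators on $L^2$. The operator $A_n$ acts on $H_j$ as the coefficient of $w^n$ in $\psi^{hj}$. This coefficient is nonnegative, and it vanishes for $j>n$. Apply Cauchy's estimate to $w\mapsto\langle S_{\psi(w)^h}g,g'\rangle$ for bounded $g$ and $g'$. It shows that $\|A_n\|_{L^p\to L^p}\le1$.

Put $\theta_0=(1-e^{-\tau/h})^{5/2}$, so that $\theta_0\ge c\tau^{5/2}=\theta$ and $\psi(1-\theta_0)^h=e^{-\tau}$. Define
$$B_\tau=\sum_{n\le D}A_n(1-\theta_0)^n .$$
Its multipliers satisfy $b_0=1$, $0\le b_j\le e^{-j\tau}$, and $b_j=0$ for $j>D$. Finally,
$$\|T_\tau-B_\tau\|_{L^p\to L^p}\le\sum_{n>D}(1-\theta_0)^n\le\theta^{-1}e^{-\theta D}.\qquad∎$$

### A.3 Theorem 4

We use a theorem of Guruswami (Shpilka, 2009, Theorem 4), in the form stated by Holmgren and Wein (2021, Proposition 4.5). For $N=42\cdot8^{i+1}$ with $i\ge1$, there is a binary linear code $\mathcal C$ of length $N$ whose dual distance is at least $N/30$ and which can be decoded from $N/60$ errors in polynomial time.

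Fix a word $e$ of weight $w=\lfloor N/120\rfloor$, and identify bits with signs. The positive class is uniform on $\mathcal C$ and the negative class is uniform on $\mathcal C+e$. Every negative example is at Hamming distance exactly $w$ from $\mathcal C$. Let $Q$ be uniform on the cube and put $D=\lfloor N/150\rfloor$. By the dual distance, each class has $\mathrm{Adv}_{4D}=0$.

*(Part i.)* The decoder gives a polynomial-size Boolean circuit that decides whether a word is at distance less than $w/2$ from $\mathcal C$. A ReLU network simulates this circuit exactly on Boolean inputs.

Choose $2N+1$ disjoint open intervals in $[-\frac12,\frac12]$. For each interval, pass all input coordinates through the ramp that rises from $-1$ to $1$ across it. Feed the result to a copy of the circuit, and clip its output to $[0,1]$.

Each coordinate lies in at most one interval, so at least $N+1$ copies receive Boolean inputs. Suppose the input is within distance $\sqrt N/32$ of an example. A coordinate can be rounded wrongly only if it has moved by at least $\frac12$. So each Boolean input differs from the example in at most $N/256<w/2$ positions, and all these copies are correct. Comparing the average of the $2N+1$ outputs with $\frac12$ gives the correct label.

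*(Part ii.)* Choose $s$ such that $E=\{y\in\{\pm1\}^N:g(y)\ne s\}$ has $Q(E)\ge\frac12$. Let $P$ be the distribution of the class $s$. The set
$$K=\{y\in[-1,1]^N:(y,N)\in K_s\}$$
is a shadow of size $M+2N$ that contains $E$. Put $f(x)=\sup_{y\in K}\langle x,y\rangle$, so that $\Gamma\le N$. On the cube we have $0\le2N-2f\le4N$. Certifying radius $R$ at $(x,s)$ requires $2N-2f(x)\ge R^2$.

The Hamming distance to $E$ has variance at most $N/4$ under $Q$, by the Efron–Stein inequality. It vanishes with probability at least $\frac12$, so its mean is at most $\sqrt N$. Hence $\mathbb E_Qf\ge N-2\sqrt N$.

Take $\delta=1/N$ and $t=(C\log^6(MN)/N)^{2/5}$. If $t\le1$, then Theorem 3 applies, and (8) gives
$$\mathbb E_Pf\ge e^{-t}(N-2\sqrt N)-1.$$
Therefore
$$\mathbb E_P[2N-2f]\le2tN+4\sqrt N+2=O\big(N^{3/5}\log^{12/5}(MN)\big).$$
If $t>1$, the last bound follows from $2N-2f\le4N$.

Markov's inequality now bounds the certified fraction of the class $s$. The other class has total probability $\frac12$. ∎
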